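\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Risk}{\mathsf{Risk}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arccosh}{arccosh}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Learning the prior in high-dimensional empirical Bayes regression:\\ The exact minimax risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the $p$ coefficients of the linear model $y=X\beta+\varepsilon$ be independent draws from an unknown $M$-subgaussian prior. Fan, Shen, Wang and Wu recently showed that $n\ge p^{1-o(1)}$ observations are necessary and sufficient to learn this prior. Their Wasserstein error bound is never better than $(\log p)^{-1/4}$. We find the minimax Wasserstein risk together with its leading constant. For designs with i.i.d.\ subgaussian entries and a signal-to-noise ratio of constant order, and for every $n\ge p^{1-o(1)}$, it equals
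\[
(1+o(1))\,\pi M\sqrt{\frac{\sqrt{1-r^2}\,\arccosh(1/r)}{8\log p}},
\]
where $r$ is the average ridge leverage of the design.

For correlated random designs the risk is of order $\sqrt{\log(2+p/n)/\log p}$, and it is asymptotic to $\pi M\sqrt{\log(p/n)/(8\log p)}$ when $n=o(p)$. The latter formula also holds for a class of deterministic designs once $p/n$ exceeds every power of $\log p$. That case rests on an error bound for the $k$th moment whose exponents are linear in $k$, where the earlier ones were quadratic.
\end{abstract}

\section{Introduction}

Empirical Bayes \cite{Rob56} replaces the choice of a prior by its estimation from data. In the Gaussian sequence model this is a deconvolution problem, and its optimal rates are known. Much less is known for the linear model
\begin{equation}\label{eq:model}
y=X\beta+\varepsilon,\qquad \beta_1,\dots,\beta_p\overset{\rm iid}{\sim}g,\qquad \varepsilon\sim\N(0,\sigma^2I_n),
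\end{equation}
where $X=[x_1,\dots,x_p]\in\R^{n\times p}$ and $\sigma>0$ are known and $\varepsilon$ is independent of $\beta$. Here each coefficient is masked both by the noise and by the other coefficients, whose law is the object we wish to learn. We study the minimax risk in the Wasserstein-1 distance,
\[
\Risk(X)=\inf_{\hat g}\sup_{g\in\cG_M}\E\, W_1(\hat g,g),\qquad
\cG_M=\big\{g:\ \E_g e^{t(\beta_1-\E\beta_1)}\le e^{M^2t^2/2}\ \text{for all }t\in\R\big\}.
\]

Put $\rho=(n/p)\wedge1$. The main theorem of Fan, Shen, Wang and Wu \cite[Theorem 3]{FSWW} estimates the $k$th central moment of $g$ with mean squared error, on a good event, at most
\begin{equation}\label{eq:old}
(Ck)^{5k^2}(n\wedge p)^{-1}\rho^{-2k^2}.
\end{equation}
They deduce that $g$ can be learned when $n\ge p^{1-o(1)}$, and they show that it cannot be learned when $n\le p^{1-c}$. Their $W_1$ bound is of order $(\log\log p)^{3/4}(\log p)^{-1/4}$ when $n\asymp p$. It is of order $\epsilon^{1/4}\sqrt{\log(1/\epsilon)}$ when $n=p^{1-\epsilon}$ with $\epsilon\ge\log\log p/\log p$. Their lower bound concerns only the range where consistency fails. We therefore ask:
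\begin{quotation}\em
When the prior can be learned, how accurately can it be learned, and which feature of the design determines the answer?
\end{quotation}
The answer involves the ridge resolution matrix $R$, its average diagonal entry $r$, and one explicit function:
\begin{gather*}
\varsigma=\sigma/M,\qquad \Omega=XX^\top+\varsigma^2I_n,\qquad R=X^\top\Omega^{-1}X,\qquad r=\tfrac1p\Tr R,\\
\Psi(\vartheta)=\pi M\sqrt{\frac{\sqrt{1-\vartheta^2}\,\arccosh(1/\vartheta)}{8\log p}},\qquad 0<\vartheta<1 .
\end{gather*}
Our main result is Theorem \ref{thm:main}. It has three parts, the first two for a signal-to-noise ratio of constant order.
\begin{enumerate}
\item For isotropic designs, including those with i.i.d.\ subgaussian entries, $\Risk(X)\sim\Psi(r)$ in the whole range $n\ge p^{1-o(1)}$.
\item For correlated random designs, $\Risk(X)\asymp\sqrt{\log(2+p/n)/\log p}$ in the same range. We obtain the exact constant when $n=o(p)$.
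\item Under the deterministic design assumption of \cite{FSWW}, we replace \eqref{eq:old} by the untruncated bound $(Ck)^{4k}p^{-1}\rho^{-k}$. Together with their leverage condition, this gives $\Risk(X)\sim\pi M\sqrt{\epsilon/8}$ for $n=p^{1-\epsilon}$ and $\log\log p/\log p\ll\epsilon\ll1$.
\end{enumerate}

\subsection{Related work}

\paragraph{Empirical Bayes in linear models}
The closest work is \cite{FSWW}. We take from it the design assumption, the estimators of the mean and variance, and the idea of a triangular system of moment equations. We also use two devices from its lower bound: adding a Gaussian component to the prior, and changing the prior gradually across coordinates. Likelihood-based estimators of a nonparametric prior are proved consistent in \cite{FGSW,MSS23} for at least linearly many observations, and parametric priors are treated in \cite{LD}. The preprint \cite{Semi} gives optimal rates for individual functionals of the coefficients in the proportional regime. We know of no earlier determination of the order of $\Risk(X)$ for designs that couple the coefficients.

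\paragraph{Deconvolution}
For the sequence model, the rate $(\log p)^{-1/2}$ in $W_1$ is established by Dedecker and Michel \cite{DM}, and moment methods are analyzed by Wu and Yang \cite{WY}. Butucea and Tsybakov \cite{BT} obtain sharp constants in density deconvolution when bias dominates, as it does here. Hermite perturbations of a Gaussian prior appear in the lower bounds of Kim \cite{Kim} and of Polyanskiy and Wu \cite{PW}, who also diagonalize the posterior operator by Hermite functions. We combine such a diagonalization with the classical Favard kernel \cite{Vaaler}.

\paragraph{Other tools}
Our moment equations use Appell polynomials \cite{AT}. Our decorrelated scores follow the debiasing idea of \cite{ZZ,JM}, but need no sparsity. One of our lower bounds uses the partition theorem of Marcus, Spielman and Srivastava \cite{MSS15}.

\subsection{Notations}
Limits are taken as $p\to\infty$. The quantities $n,X,\sigma$ may depend on $p$, while $M$ is fixed. Constants $c,C>0$ depend only on the fixed parameters of the statement at hand. Matrix norms are operator norms, $X_T$ consists of the columns indexed by $T$, and $[t^k]$ extracts a power series coefficient. The prior has mean $m_1$ and central moments $\mu_k$. The standard normal density is $\gamma$, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

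A sequence $\vartheta\in(0,1)$ is \emph{admissible} if $\log(1/\vartheta)=o(\log p)$ and $\limsup\vartheta<1$. For such sequences
\begin{equation}\label{eq:Psi}
\Psi(\vartheta)\asymp\sqrt{\frac{\log(2/\vartheta)}{\log p}},\qquad\text{and}\qquad
\Psi(\vartheta)\sim\pi M\sqrt{\frac{\log(1/\vartheta)}{8\log p}}\quad\text{if }\vartheta\to0 .
\end{equation}

\subsection{Organization}
Section \ref{sec:method} constructs the estimators and states their guarantees. Section \ref{sec:lb} gives the lower bounds and the main theorem, and Section \ref{sec:disc} lists what remains open. Upper bounds are proved in Section \ref{sec:pf-ub} and lower bounds in Section \ref{sec:pf-lb}. The appendix verifies the conditions for random designs.

\section{Estimating the prior in EB linear regression}\label{sec:method}

\subsection{Construction of the estimators}\label{sec:constr}
Fix a small $\eta>0$ and rescale $y$ so that $M=1-\eta$. This rescales $\beta$ and $\sigma$ together, leaves $\Omega$ and $R$ unchanged, and multiplies $\Risk$ and $\Psi$ by the same factor. We estimate the characteristic function $\phi$ of $\beta_1-m_1$ on an interval $[-\omega,\omega]$ and then invert it.

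\textbf{Step 1: Moments.}
Let $H=X^\top X$, $a_{j\ell}=\sum_iH_{ji}^\ell$ and $A_\ell=\sum_ja_{j\ell}$. Write $\log\E e^{t\beta_1}=\sum_{\ell\ge1}b_\ell t^\ell$ near $t=0$. Define $\hat b_1,\hat b_2,\dots$ by
\begin{equation}\label{eq:est}
[t^k]\sum_{j=1}^p\exp\Big(t\,x_j^\top y-\tfrac12\sigma^2\|x_j\|^2t^2-\sum_{\ell\ge1}a_{j\ell}\hat b_\ell t^\ell\Big)=0,\qquad k=1,2,\dots
\end{equation}
The $k$th equation involves only $\hat b_1,\dots,\hat b_k$, and the last of these enters as $-A_k\hat b_k$. Set
\[
\hat m_1=\hat b_1,\qquad \hat\mu_k=k!\,[t^k]\exp\Big(\sum_{\ell\ge2}\hat b_\ell t^\ell\Big).
\]
The estimators $\hat m_1$ and $\hat\mu_2$ are those of \cite{FSWW}. At higher orders, \eqref{eq:est} divides each term by its fitted expectation before summing over $j$. This removes the first-order propagation of errors from one order to the next.

\textbf{Step 2: Decorrelated scores.}
Call $W=[w_1,\dots,w_p]\in\R^{n\times p}$ a \emph{decorrelator at level $\vartheta$} if $B=W^\top X$ and $V=W^\top\Omega W$ satisfy, for some $1\le D=p^{o(1)}$,
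\begin{equation}\label{eq:decor}
B_{jj}=\sqrt\vartheta,\qquad V_{jj}\le1,\qquad |B_{ji}|\le D/\sqrt p\quad(i\ne j),\qquad \|V\|\le D^2 .
\end{equation}
Suppose that one exists. Let $J=\{j:|(B\one)_j|\le2D\}$. Since $BB^\top\preceq V$, we have $|J|\ge3p/4$. For $v\in[0,M^2]$ put
\[
s_j(v)^2=1-\vartheta-v\sum_{i\ne j}B_{ji}^2-\sigma^2\|w_j\|^2 .
\]
The condition $V_{jj}\le1$ gives $s_j(v)^2\ge(1-M^2)(1-\vartheta)$. With $\hat v$ equal to $\hat\mu_2$ clipped to $[0,M^2]$, the scores are
\[
\hat z_j=w_j^\top(y-\hat m_1X\one)+s_j(\hat v)Z_j,\qquad j\in J .
\]
They imitate copies of $z^*=\sqrt\vartheta\,(\beta_1-m_1)+\sqrt{1-\vartheta}\,Z$.

\textbf{Step 3: The characteristic function.}
Let $h_k$ be the orthonormal Hermite functions, so that $-h_k''+x^2h_k=(2k+1)h_k$ and $\|h_k\|_\infty\le1$. For $\vartheta\in[0,1)$ define
\[
\alpha=(1-\vartheta^2)^{-1/4},\quad \tilde\alpha^2=\tfrac12\sqrt{\tfrac{1+\vartheta}{1-\vartheta}},\quad
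e_k(x)=\sqrt\alpha\,h_k(\alpha x),\quad \tilde e_k(z)=\sqrt{\tilde\alpha}\,h_k(\tilde\alpha z).
\]
Let $\Pi_K$ be the projection in $L^2(\R)$ onto the span of $e_0,\dots,e_K$. For $\vartheta>0$ let $\tau=e^{-\arccosh(1/\vartheta)}$, so that $\vartheta=2\tau/(1+\tau^2)$. Let $\mathsf p_\vartheta$ be the joint density of two standard normal variables with correlation $\sqrt\vartheta$. Mehler's formula reads
\[
\sum_{k\ge0}\tau^{k/2}h_k(x)h_k(z)=\frac1{\sqrt{\pi(1-\tau)}}\exp\Big(-\frac{(1+\tau)(x^2+z^2)-4\sqrt\tau xz}{2(1-\tau)}\Big).
\]
Evaluate it at $(\alpha x,\tilde\alpha z)$ and use $\frac{1+\tau}{1-\tau}=\sqrt{\frac{1+\vartheta}{1-\vartheta}}$. This gives
\begin{equation}\label{eq:svd}
\frac{\mathsf p_\vartheta(x,z)}{\sqrt{\gamma(z)}}=c_\vartheta\sum_{k\ge0}\tau^{k/2}e_k(x)\tilde e_k(z),\qquad c_\vartheta^2=\frac{1-\tau}{2\sqrt{\pi(1-\vartheta)}} .
\end{equation}
Write $\gamma_\theta(x)=\gamma(x)e^{\ii\theta x}$ and $P_\theta=(\Pi_K\gamma_\theta)/\gamma$. Set $\omega=(1-\eta)\alpha\sqrt{2K}$. We estimate $\phi(\theta)$, for $|\theta|\le\omega$, in one of two ways.
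\begin{enumerate}
\item[(a)] \emph{From the moments.} Take $\vartheta=0$ and the value of $K$ in Theorem \ref{thm:upper}(a). Then $P_\theta$ is a polynomial of degree at most $K$. Obtain $\hat\phi(\theta)$ by substituting $\hat\mu_k$ for $x^k$.
\item[(b)] \emph{From the scores.} Take $K=\lfloor(1-\eta)\log p/\log(1/\tau)\rfloor$ and $L=\log p$. Fix a smooth $\psi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put
\[
u_\theta=\frac1{c_\vartheta\sqrt\gamma}\sum_{k\le K}\tau^{-k/2}\langle\gamma_\theta,e_k\rangle\,\tilde e_k,\qquad
\hat\phi(\theta)=\frac1{|J|}\sum_{j\in J}u_\theta(\hat z_j)\psi(\hat z_j/L).
\]
\end{enumerate}

\textbf{Step 4: From the characteristic function to a distribution.}
Let $\lambda(\theta)=\frac{\pi\theta}2\cot\frac{\pi\theta}2$ on $[-1,1]$. For $|x|\le\omega$ put
\[
\tilde F(x)=\operatorname{Re}\int_{-\omega}^x\frac1{2\pi}\int_{-\omega}^{\omega}e^{-\ii\theta t}\lambda(\theta/\omega)\hat\phi(\theta)\,d\theta\,dt .
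\]
Clip $\tilde F$ to $[0,1]$ and take its nondecreasing rearrangement on $[-\omega,\omega]$. Extend the result by zero to the left and by one to the right. This is the distribution function of a law $\hat g_0$, and $\hat g$ is $\hat g_0$ translated by $\hat m_1$.

\paragraph{Where the constant comes from}
The singular values in \eqref{eq:svd} reach the sampling error $p^{-1/2}$ at $K\approx\log p/\arccosh(1/\vartheta)$. Near the origin, $e_K$ oscillates with frequency $\omega\approx\alpha\sqrt{2K}$. Knowledge of $\phi$ up to frequency $\omega$ determines a law to within $\pi/(2\omega)$ in $W_1$, and this number is $\Psi(\vartheta)$ when $M=1$.

\subsection{Statistical guarantees}

\begin{assumption}[Prior distribution]\label{as:prior}
$g\in\cG_M$.
\end{assumption}
\begin{assumption}[Design matrix]\label{as:design}
For a fixed $c_0\in(0,1)$ and an integer $k_0\ge2$, we have $\|X\|\ge c_0\sigma$ and $A_k\ge c_0^k\|X\|^{2k}p\rho^k$ for $1\le k\le k_0$.
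\end{assumption}
The first is Assumption 1 of \cite{FSWW}, up to a universal factor in $M$. The second is implied by their Assumption 2.

\begin{theorem}\label{thm:moment}
Under Assumptions \ref{as:prior} and \ref{as:design}, there is $C=C(c_0,M)$ such that $\E(\hat m_1-m_1)^2\le C/(p\rho)$ and
\[
\E(\hat\mu_k-\mu_k)^2\le(Ck)^{4k}\,\frac1p\Big(\frac pn\vee1\Big)^{k},\qquad 2\le k\le k_0 .
\]
\end{theorem}
What matters below is the uniformity in $k$. When $n=p^{1-\epsilon}$ with $\epsilon\gg\log\log p/\log p$, the bound covers $(1-o(1))/\epsilon$ moments, while \eqref{eq:old} covers $O(1/\sqrt\epsilon)$.

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as:design} holds.
\begin{enumerate}
\item[(a)] Let $K=k_0\wedge\big\lfloor\log p/(\log(1/\rho)+5\log\log p)\big\rfloor$. If $K\to\infty$, then
\[
\Risk(X)\le(1+o(1))\,\pi M/\sqrt{8K}.
\]
\item[(b)] If $n\ge p^{1-o(1)}$ and a decorrelator exists at an admissible level $\vartheta$, then
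\[
\Risk(X)\le(1+o(1))\,\Psi(\vartheta).
\]
This part needs only $k_0=2$.
\end{enumerate}
The estimators of Section \ref{sec:constr} attain these bounds if $\eta\to0$ slowly enough.
\end{theorem}

\subsection{Computation}
Given $H$ and $X^\top y$, the first $k$ equations in \eqref{eq:est} are solved in $O(kp^2+k^2p)$ operations. The constraints \eqref{eq:decor} are convex in $W$, so a decorrelator can be sought without knowing the covariance of the design. For isotropic designs, rescaled columns of $\Omega^{-1}X$ suffice. Steps 3 and 4 use only one-dimensional integrals and a rearrangement. The variables $Z_j$ can be removed by averaging $\hat g$ over them, because $W_1$ is convex.

\section{Lower bounds and the exact minimax risk}\label{sec:lb}

We use two priors that resemble a Gaussian density sampled on two interleaved lattices. Their distance is about $\pi/\omega$. The difficulty is to show that, as interference, the other coefficients act like Gaussian noise, although their law is nearly discrete. Part (a) below loses a factor in the effective signal-to-noise ratio, which is harmless when $n=o(p)$. Part (b) loses nothing.

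\begin{theorem}\label{thm:lower}
Let $\vartheta$ be admissible. Then $\Risk(X)\ge(1-o(1))\Psi(\vartheta)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\max_jR_{jj}\le\delta$ for some $p^{-o(1)}\le\delta\le1$, and $\vartheta/(1-\vartheta)=4\delta\Gamma$, where
\[
\Gamma=\min\{1+\|X\|^2/\varsigma^2,\ \log^2p\}.
\]
\item[(b)] $\liminf\vartheta>0$, $\limsup\|R\|<1$, and $\|R_{TT}\|\le\vartheta$ whenever $|T|\le p/\log^2p$.
\end{enumerate}
\end{theorem}

Call $X$ \emph{isotropic} if Assumption \ref{as:design} holds with $k_0=2$, $\|X\|\le C\sigma$, and
\begin{equation}\label{eq:iso}
\|R_{TT}-rI\|\le C\sqrt{|T|\log p/p}\qquad\text{for all }T\subset[p].
\end{equation}
By a \emph{correlated random design} we mean $X=\lambda_0\bar X$, where $\lambda_0\asymp\sigma/\sqrt{n+p}$ and the rows of $\bar X$ are independent, centered and $C$-subgaussian, with a common covariance $cI\preceq\Sigma\preceq CI$.

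\begin{lemma}\label{lem:random}
Let $n\ge p^{1-o(1)}$. With probability tending to one, a correlated random design satisfies Assumption \ref{as:design} with $k_0=2$, $\|X\|\le C\sigma$ and $\max_jR_{jj}\le C\rho$, and it has a decorrelator at level $c\rho$. If the entries of $\bar X$ are i.i.d.\ with variance one, then it is also isotropic with probability tending to one.
\end{lemma}

\begin{theorem}[Exact minimax risk]\label{thm:main}
Let $n\ge p^{1-o(1)}$.
\begin{enumerate}
\item[(a)] If $X$ is isotropic, then
\[
\Risk(X)=(1+o(1))\,\pi M\sqrt{\frac{\sqrt{1-r^2}\,\arccosh(1/r)}{8\log p}} .
\]
\item[(b)] For a correlated random design, with probability tending to one,
\[
\Risk(X)\asymp\sqrt{\frac{\log(2+p/n)}{\log p}},\qquad
\Risk(X)=(1+o(1))\,\pi M\sqrt{\frac{\log(p/n)}{8\log p}}\quad\text{if }n=o(p).
\]
\item[(c)] Let $n=p^{1-\epsilon}$ with $\log\log p/\log p\ll\epsilon\ll1$. If Assumption \ref{as:design} holds with $k_0\ge1/\epsilon$ and $\max_jR_{jj}\le\rho(\log p)^C$, then
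\[
\Risk(X)=(1+o(1))\,\pi M\sqrt{\epsilon/8}.
\]
\end{enumerate}
\end{theorem}

Part (c) allows arbitrarily small noise. Its leverage condition is that of \cite[Theorem 6]{FSWW} with exponent $1/2$, and it covers their block design with perfectly correlated columns. For i.i.d.\ $\N(0,1/p)$ entries, fixed $\sigma$ and $n\asymp p$, the appendix shows that $r$ in part (a) solves
\begin{equation}\label{eq:r}
r+\frac{\sigma^2}{M^2}\,\frac r{1-r}=\frac np+o(1).
\end{equation}
For example, $n=p$ and $\sigma=M=1$ give $r\to(3-\sqrt5)/2$, and $\sqrt{\log p}\,\Risk(X)$ tends to about $1.36$.

\section{Discussion}\label{sec:disc}

\paragraph{Correlated designs in the proportional regime}
For $n\asymp p$ and general $\Sigma$, we obtain the order of the risk but not its constant. A few neighboring coefficients can then enter each ridge score with nonvanishing weights, and a Gaussian prior need not be least favorable.

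\paragraph{Deterministic designs}
Suppose that Assumption \ref{as:design} holds with $k_0\ge\log p$, that $\|X\|\le C\sigma$, and that $\max_jR_{jj}\le C\rho$. Theorems \ref{thm:upper}(a) and \ref{thm:lower}(a) then agree up to a constant factor when $(\log p)^c\le p/n\le p^{o(1)}$. For smaller $p/n$ they may differ by a factor of order $\sqrt{\log\log p}$. We do not know whether this factor is needed for some such design.

\paragraph{Tuning}
The estimators use $M$ and $\sigma$. We have not studied whether the exact constant can be attained without knowing them.

\section{Proofs of upper bounds}\label{sec:pf-ub}

\subsection{Proof of Theorem \ref{thm:moment}}
Dividing $y,X,\sigma$ by $\|X\|$ does not change the estimators. So assume $\|X\|=1$ and $\sigma\le1/c_0$. The vector $\xi=(\beta-m_1\one,\varepsilon)$ has independent, centered, $C$-subgaussian coordinates. Put $v_j=(X^\top x_j,x_j)\in\R^{p+n}$ and
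\[
\sum_{m\ge0}U_{j,m}t^m=e^{t\langle v_j,\xi\rangle}\big/\E e^{t\langle v_j,\xi\rangle}.
\]
This is the $j$th summand of \eqref{eq:est} with $b$ in place of $\hat b$. Below, $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

\begin{lemma}\label{lem:appell}
For $m\ge0$, $q\ge2$ and real numbers $c_j$,
\[
\Big\|\sum_jc_jU_{j,m}\Big\|_q\le(Cq)^m\Big\|\sum_jc_jx_j^{\otimes m}\Big\|_{\rm F}.
\]
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Write $e^{t\xi_i}/\E e^{t\xi_i}=\sum_lQ_{i,l}t^l$. Then $Q_{i,0}=1$, and $\E Q_{i,l}=0$ for $l\ge1$. We have $|\E e^{t\xi_i}|\ge1/2$ for complex $|t|\le c$. Cauchy's estimate on $|t|=c/\sqrt q$ therefore gives, for $l\ge1$,
\[
\|Q_{i,l}\|_q\le2(\sqrt q/c)^l\,\|e^{c|\xi_i|/\sqrt q}\|_q\le(C\sqrt q)^l.
\]
Let $\mathsf T=\sum_jc_jv_j^{\otimes m}$. By independence,
\[
\sum_jc_jU_{j,m}=\sum_{d\ge1}\ \sum_{\substack{l_1+\dots+l_d=m\\ l_1,\dots,l_d\ge1}}\ \sum_{i_1<\dots<i_d}\mathsf T_{i_1^{l_1}\cdots i_d^{l_d}}\,Q_{i_1,l_1}\cdots Q_{i_d,l_d},
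\]
where $i^l$ denotes an index repeated $l$ times. Martingale differences satisfy $\|\sum Y_i\|_q^2\le(q-1)\sum\|Y_i\|_q^2$ \cite[Theorem 2.1]{Rio}. Apply this successively in $i_d,\dots,i_1$. It bounds the $L^q$ norm of the innermost sum by $q^{d/2}(C\sqrt q)^m\|\mathsf T\|_{\rm F}$. There are $2^{m-1}$ compositions of $m$. Finally, $x_j\mapsto v_j$ is the restriction of a linear map of norm $\sqrt2$, so $\|\mathsf T\|_{\rm F}\le2^{m/2}\|\sum_jc_jx_j^{\otimes m}\|_{\rm F}$.
\end{proof}

Fix $k\le k_0$ and put $d_\ell=\hat b_\ell-b_\ell$. For $\ell\le k$, the $\ell$th equation in \eqref{eq:est} is
\begin{equation}\label{eq:rec}
A_\ell d_\ell=\sum_{(m,\nu)\ne(0,1)}\frac{(-1)^\nu}{\nu!}\sum_{\substack{i_1+\dots+i_\nu=\ell-m\\ i_1,\dots,i_\nu\ge1}}d_{i_1}\cdots d_{i_\nu}\sum_ja_{ji_1}\cdots a_{ji_\nu}U_{j,m},
\end{equation}
where $m,\nu\ge0$. Only $d_1,\dots,d_{\ell-1}$ occur on the right.

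Let $\mathsf S_i=\sum_jx_j^{\otimes i}$. Then $\|\mathsf S_i\|_{\rm F}^2=A_i$ and $a_{ji}=\langle x_j^{\otimes i},\mathsf S_i\rangle$. Thus $\sum_ja_{ji_1}\cdots a_{ji_\nu}x_j^{\otimes m}$ is the contraction of $\mathsf S_\ell$ with $\mathsf S_{i_1}\otimes\dots\otimes\mathsf S_{i_\nu}$. Its Frobenius norm is at most $(A_\ell A_{i_1}\cdots A_{i_\nu})^{1/2}$.

Set $\Delta_\ell=\sqrt{A_\ell}\,\|d_\ell\|_{2k/\ell}$ and $S_\ell(t)=\sum_{i\le\ell}\Delta_it^i$. Apply H\"older's inequality to \eqref{eq:rec} with exponents $2k/i_1,\dots,2k/i_\nu,2k/m$, and then Lemma \ref{lem:appell}. With $\Lambda=Ck$, this gives
\[
\Delta_\ell\le[t^\ell]\Big\{\frac{e^{S_{\ell-1}(t)}}{1-\Lambda t}-1-S_{\ell-1}(t)\Big\}.
\]
The series in braces has nonnegative coefficients, which are nondecreasing in each $\Delta_i$. At $t=1/(10\Lambda)$ we therefore have $S_\ell\le\frac{10}9e^{S_{\ell-1}}-1-S_{\ell-1}$. Since $S_0=0$ and $\frac{10}9e^{1/2}-\frac32<\frac12$, induction gives $S_\ell\le1/2$. By Assumption \ref{as:design},
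\begin{equation}\label{eq:dl}
\|d_\ell\|_{2k/\ell}\le(Ck)^\ell p^{-1/2}\rho^{-\ell/2},\qquad\ell\le k .
\end{equation}
The case $k=1$ is the bound for $\hat m_1$. For $k\ge2$,
\[
\frac{\hat\mu_k-\mu_k}{k!}=\sum_{m\ge0}\frac{\mu_m}{m!}\sum_{\nu\ge1}\frac1{\nu!}\sum_{\substack{i_1+\dots+i_\nu=k-m\\ i_1,\dots,i_\nu\ge2}}d_{i_1}\cdots d_{i_\nu}.
\]
There are at most $2^k$ terms, and $|\mu_m|/m!\le C^m$. By H\"older's inequality and \eqref{eq:dl}, each term has $L^2$ norm at most $(Ck)^kp^{-1/2}\rho^{-k/2}$. The theorem follows from $k!\le k^k$. \qed

\subsection{Two approximation lemmas}

\begin{lemma}\label{lem:local}
Fix a Schwartz function $\zeta$ and put $\zeta_\theta(x)=\zeta(x)e^{\ii\theta x}$. For every $N$ and all large $K$, uniformly in $\vartheta\in[0,1-c]$,
\begin{align*}
\|\zeta_\theta-\Pi_K\zeta_\theta\|_\infty&\le C_NK^{-N}&&\text{if }|\theta|\le(1-\eta)\alpha\sqrt{2K},\\
\|\Pi_K\zeta_\theta\|_\infty&\le C_NK^{-N}&&\text{if }|\theta|\ge(1+\eta)\alpha\sqrt{2K}.
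\end{align*}
\end{lemma}
\begin{proof}
The operator $\mathcal H=-\partial^2+\alpha^4x^2$ satisfies $\mathcal He_k=\alpha^2(2k+1)e_k$ and
\[
(\mathcal H-\theta^2)^N\zeta_\theta=e^{\ii\theta x}(\mathcal H-2\ii\theta\partial)^N\zeta.
\]
By self-adjointness,
\[
|\langle\zeta_\theta,e_k\rangle|\le C_N\Big(\frac{1+|\theta|}{|\alpha^2(2k+1)-\theta^2|}\Big)^N.
\]
In the first case this is at most $C_Nk^{-N/2}$ for $k>K$. In the second it is at most $C_NK^{-N/2}$ for $k\le K$. Sum over $k$, use $\|e_k\|_\infty\le C$, and enlarge $N$.
\end{proof}

\begin{lemma}\label{lem:favard}
Let $g_0\in\cG_1$ be centered, with characteristic function $\phi$, and let $\omega\ge1$. The law $\hat g_0$ of Step 4 satisfies
\[
W_1(\hat g_0,g_0)\le\frac\pi{2\omega}+\frac C{\omega^3}+C\omega^2\int_{-\omega}^\omega|\hat\phi-\phi| .
\]
\end{lemma}
\begin{proof}
Let $\kappa(x)=\frac1{2\pi}\int_{-1}^1\lambda(\theta)e^{-\ii\theta x}d\theta$ and $G(x)=\int_{-\infty}^x\kappa$. This is the classical best $L^1$ approximation of the unit step by entire functions of exponential type one; see \cite[Section 2]{Vaaler}. For $x\ne0$ its error is
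\[
E(x)=1_{\{x>0\}}-G(x)=\frac{\sin x}2\int_0^\infty e^{-|x|s}\tanh\frac{\pi s}2\,ds .
\]
In particular $|E(x)|\le C/(1+x^2)$. Since $\int_0^\infty|\sin x|e^{-xs}dx=\coth(\pi s/2)/(1+s^2)$, we also have $\int|E|=\pi/2$.

Let $F$ be the distribution function of $g_0$ and $F_\omega(x)=\int G(\omega(x-b))\,g_0(db)$. Then $\int|F-F_\omega|\le\pi/(2\omega)$. Splitting according to whether $|b|\le\omega/2$ shows that $|F_\omega(-\omega)|\le C\omega^{-4}$. Moreover $F_\omega'$ is the inverse Fourier transform of $\lambda(\theta/\omega)\phi(\theta)$ on $[-\omega,\omega]$, and $0\le\lambda\le1$. Hence, for $|x|\le\omega$,
\[
|\tilde F(x)-F_\omega(x)|\le C\omega^{-4}+\omega\int_{-\omega}^\omega|\hat\phi-\phi|.
\]
Clipping does not increase the $L^1[-\omega,\omega]$ distance to $F$. Neither does rearrangement, because $F$ is monotone \cite{CFG}. The region $|x|>\omega$ contributes at most $Ce^{-\omega^2/2}$.
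\end{proof}

\subsection{Averages of the decorrelated scores}
For $u\in C^3$ let $\|u\|_*=\max_{l\le3}\sup_ze^{-z^2/4}|u^{(l)}(z)|$ and $u_L(z)=u(z)\psi(z/L)$. Recall that $M=1-\eta$ and $L=\log p$.

\begin{lemma}\label{lem:score}
Under the hypotheses of Theorem \ref{thm:upper}(b), there is an event $\cE$ with $\P(\cE^c)\le CL^{-2}$ such that, uniformly in $u$ and in $g\in\cG_M$,
\[
\E\Big[1_\cE\Big|\frac1{|J|}\sum_{j\in J}u_L(\hat z_j)-\E u(z^*)\Big|\Big]\le p^{-1/2+o(1)}\|u\|_* .
\]
\end{lemma}
\begin{proof}
Assume that $u$ is real and $\|u\|_*=1$. Put $\xi_i=\beta_i-m_1$ and define the oracle scores
\[
z_j=\sum_iB_{ji}\xi_i+w_j^\top\varepsilon+s_j(\mu_2)Z_j.
\]
The part of $z_j$ other than $\sqrt\vartheta\,\xi_j$ has variance exactly $1-\vartheta$. Also $\sum_{i\ne j}|B_{ji}|^3\le D/\sqrt p$.

\emph{An envelope.} Let $U(z)=e^{z^2/4}1_{\{|z|\le3L\}}$. For $l\le3$ we have $\|u_L^{(l)}\|_\infty\le Ce^{L^2}$ and
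\begin{equation}\label{eq:env}
|u_L^{(l)}(z+d)|\le CU(z)\qquad\text{if }|d|\le1/L .
\end{equation}
For $|t|\le1$ we have $\log\E e^{t\xi_i}\le\mu_2t^2/2+C|t|^3$. Apply this to the terms with $i\ne j$, and apply the subgaussian bound to $\xi_j$. For $|t|\le3L$ we get
\[
\E e^{tz_j}\le\exp(t^2/2+CL^3D/\sqrt p)\le2e^{t^2/2}.
\]
Thus $\P(|z_j|>x)\le4e^{-x^2/2}$ for $x\le3L$, and integration gives
\begin{equation}\label{eq:U}
\E U(z_j)^2\le CL^2 .
\end{equation}
The same bound holds if some of the $\xi_i$, $i\ne j$, are replaced by zero or by independent $\N(0,\mu_2)$ variables.

\emph{Bias.} Replace the $\xi_i$, $i\ne j$, one at a time by independent $\N(0,\mu_2)$ variables. At the end $z_j$ has the law of $z^*$. At each step, expand $u_L$ to second order in the variable being replaced. The expectations of the Taylor polynomials agree. For the remainder, use \eqref{eq:env} and \eqref{eq:U} when that variable is at most $L^2$ in absolute value. Otherwise use the bound $Ce^{L^2}$, noting that this case has probability at most $2e^{-L^4/2}$. The step costs at most $CL|B_{ji}|^3$. Since $z^*$ is $1$-subgaussian, replacing $u_L$ by $u$ costs at most $Ce^{-L^2/8}$. Therefore
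\[
|\E u_L(z_j)-\E u(z^*)|\le CLD/\sqrt p .
\]

\emph{Variance.} Let $S=\sum_{j\in J}u_L(z_j)$ and $v_j=u_L'(z_j)1_{\{j\in J\}}$. A superscript $(i)$ indicates that $\xi_i$ is replaced by an independent copy $\xi_i'$. The Efron--Stein and Gaussian Poincar\'e inequalities, with $\sigma^2W^\top W\preceq V$ and $s_j\le1$, give
\[
\Var S\le(D^2+1)\,\E\|v\|^2+\tfrac12\sum_i\E(S^{(i)}-S)^2 .
\]
The event that some $|\xi_i|$ or $|\xi_i'|$ exceeds $L^2$ contributes at most $Cp^4e^{2L^2-L^4/2}=o(1)$. Off this event, $z_j$ moves by at most $2DL^2/\sqrt p\le1/L$ for $j\ne i$. Put $B_0=B-\sqrt\vartheta I$, so that $\|B_0\|\le2D$. Taylor's formula and \eqref{eq:env} yield
\[
|S^{(i)}-S|\le CU(z_i)+CU(z_i^{(i)})+2L^2|(B_0^\top v)_i|+\frac{CD^2L^4}p\sum_jU(z_j).
\]
Square, sum over $i$, and use $|v_j|\le CU(z_j)$ and \eqref{eq:U}. We obtain $\Var S\le CD^4L^{10}p$.

\emph{Plugging in.} Let
\[
\cE=\Big\{|\hat m_1-m_1|+|\hat\mu_2-\mu_2|\le\frac L{\rho\sqrt p},\ \ \max_j|Z_j|\le L\Big\}.
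\]
Theorem \ref{thm:moment} gives $\P(\cE^c)\le CL^{-2}$. The functions $s_j$ are uniformly Lipschitz on $[0,M^2]$, and $|(B\one)_j|\le2D$ on $J$. So $|\hat z_j-z_j|\le p^{-1/2+o(1)}$ on $\cE$ for $j\in J$. By \eqref{eq:env},
\[
|u_L(\hat z_j)-u_L(z_j)|\le p^{-1/2+o(1)}U(z_j).
\]
Combining this with \eqref{eq:U} and the bias and variance bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
In both parts $K\to\infty$ and $K=O(\log p)$. Let $\xi=\beta_1-m_1$. Since $M<1$,
\[
\E e^{\xi^2/2}=\E e^{\xi Z}\le(1-M^2)^{-1/2}.
\]
Lemma \ref{lem:local} with $\zeta=\gamma$ then gives, for $|\theta|\le\omega$,
\begin{equation}\label{eq:bias}
|\E P_\theta(\xi)-\phi(\theta)|\le\|\Pi_K\gamma_\theta-\gamma_\theta\|_\infty\,\E\frac1{\gamma(\xi)}\le C_NK^{-N}.
\end{equation}

In part (a), the recurrence $h_{k+1}=\sqrt{2/(k+1)}\,xh_k-\sqrt{k/(k+1)}\,h_{k-1}$ shows that the coefficients of $P_\theta$ have absolute sum at most $C^K$. The choice of $K$ ensures $p\rho^K\ge(\log p)^{5K}$ and $K\le\log p$. By Theorem \ref{thm:moment}, for large $p$,
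\[
\E|\hat\phi(\theta)-\E P_\theta(\xi)|\le(CK)^{2K}(\log p)^{-5K/2}\le2^{-K}.
\]
In this part let $\cE$ be the whole sample space.

In part (b), \eqref{eq:svd} gives
\[
\E[u_\theta(z^*)\mid\xi=x]=\frac1{\gamma(x)}\int\mathsf p_\vartheta(x,z)u_\theta(z)\,dz=P_\theta(x).
\]
We have $(\gamma^{-1/2}f)'=\gamma^{-1/2}(f'+zf/2)$. Differentiation and multiplication by $z$ each send $\tilde e_k$ to a combination of $\tilde e_{k\pm1}$ with coefficients $O(\sqrt{k+1})$. Hence $\|u_\theta\|_*\le CK^3\tau^{-K/2}\le CK^3p^{(1-\eta)/2}$. Lemma \ref{lem:score} now gives
\[
\E\big[1_\cE|\hat\phi(\theta)-\E P_\theta(\xi)|\big]\le p^{-\eta/2+o(1)}.
\]

In both parts, apply Lemma \ref{lem:favard} and \eqref{eq:bias} on $\cE$. On $\cE^c$ the loss of $\hat g_0$ is at most $\omega+1$, and $\omega\,\P(\cE^c)=o(1/\omega)$. The translation adds $\E|\hat m_1-m_1|\le C(p\rho)^{-1/2}=o(1/\omega)$. Therefore
\[
\sup_{g\in\cG_M}\E W_1(\hat g,g)\le(1+o(1))\frac\pi{2\omega}.
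\]
The quantity $\pi/(2\omega)$ equals $(1-\eta)^{-2}\pi M/\sqrt{8K}$ in part (a). It is asymptotic to $(1-\eta)^{-5/2}\Psi(\vartheta)$ in part (b). Let $\eta\to0$. \qed

\section{Proofs of lower bounds}\label{sec:pf-lb}
In Sections \ref{sec:pair} and \ref{sec:pf-lower}, fix $\eta\in(0,1)$ and rescale so that $M=1+\eta$. In particular $\sigma\ge\varsigma$. For bounded $f$ and $\xi\sim\N(0,1)$, define
\[
\chi_f(\vartheta)=\E\Big(\E\big[f(\xi)\,\big|\,\sqrt\vartheta\,\xi+\sqrt{1-\vartheta}\,Z\big]\Big)^2=\sum_{l\ge0}\vartheta^l\check f_l^{\,2}.
\]
Here $\check f_l$ are the coefficients of $f$ in the orthonormal Hermite polynomials of $L^2(\gamma)$. If $(1+f)\gamma$ is a probability density, then $\chi_f(\vartheta)$ is the $\chi^2$-divergence from $\N(0,1)$ of the output of this scalar channel under that prior.

\subsection{A least favorable pair}\label{sec:pair}
For admissible $\vartheta$, now put $K=\lceil(1+\eta)\log p/\log(1/\tau)\rceil$ and $\omega=(1+\eta)\alpha\sqrt{2K}$. Then $\omega\to\infty$ and $\omega=O(\sqrt{\log p})$.

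\begin{lemma}\label{lem:pair}
For large $p$ there are probability densities $g_i=(1+f_i)\gamma$, $i=0,1$, with $\|f_i\|_\infty\le C$ and
\[
\chi_{f_i}(\vartheta)\le Cp^{-1-\eta},\qquad g_i\in\cG_{1+o(1)},\qquad W_1(g_0,g_1)\ge(c_\eta-o(1))\frac\pi\omega,
\]
where $c_\eta\to1$ as $\eta\to0$.
\end{lemma}
\begin{proof}
Let $N=\lceil1/\eta\rceil$ and let $F_N(x)=\sum_{|l|<N}(1-|l|/N)e^{\ii lx}\ge0$ be the Fej\'er kernel. With $\zeta(x)=(1-\eta)e^{-\eta x^2}$, put
\[
f_i^\circ(x)=\zeta(x)\big(F_N(\omega x+i\pi)-1\big),\qquad f_i=f_i^\circ-\Pi_Kf_i^\circ-c_i,
\]
where the constant $c_i$ makes $\int f_i\gamma=0$. By \eqref{eq:svd}, the function $f=f_i^\circ-\Pi_Kf_i^\circ$ satisfies
\[
\chi_f(\vartheta)=c_\vartheta^2\sum_{k>K}\tau^k\langle f_i^\circ,e_k\rangle^2\le C\tau^K\le Cp^{-1-\eta}.
\]
Since $\chi_f(\vartheta)=c_i^2+\chi_{f_i}(\vartheta)$, this proves the first claim and shows that $c_i\to0$.

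Each $f_i^\circ$ is a fixed linear combination of the functions $\zeta_{l\omega}$ with $1\le|l|<N$. Lemma \ref{lem:local} therefore gives $\|f_i-f_i^\circ\|_\infty\to0$. As $f_i^\circ\ge-1+\eta$, the function $g_i$ is a probability density for large $p$.

Next let $Q(t)=\int f_i(x)\gamma(x-t)\,dx$. Then $\int e^{tx}g_i=e^{t^2/2}(1+Q(t))$, $Q(0)=0$, and $Q'(0)$ is the mean of $g_i$. The contribution of $f_i^\circ$ to $Q''$ is $O(1/\omega)$ uniformly in $t$, by one integration by parts. The contribution of $f_i-f_i^\circ$ is $o(1)$. So $\log(1+Q(t))\le Q'(0)t+o(1)t^2$ uniformly in $t$, which is the second claim.

Finally, let $d(x)$ be the distance from $x$ to $2\pi\mathbb Z$. The function $d(\omega x)/\omega$ is $1$-Lipschitz. Averaging the periodic factor as $\omega\to\infty$, we get
\[
\omega W_1(g_0,g_1)\ge\int d(\omega x)(f_1-f_0)\gamma\ \longrightarrow\ \Big(\int\zeta\gamma\Big)\frac1{2\pi}\int_{-\pi}^\pi d(x)\big(F_N(x+\pi)-F_N(x)\big)dx .
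\]
Call the limit $\pi c_\eta$. As $\eta\to0$, the first factor tends to one. The second tends to $d(\pi)-d(0)=\pi$ by Fej\'er's theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf-lower}
In each case we find two priors in $\cG_M$, at distance at least $(c_\eta-o(1))\pi/\omega$, under which the laws of $y$ have total variation distance $o(1)$. Le Cam's two-point inequality then gives
\[
\Risk(X)\ge(c_\eta-o(1))\frac\pi{2\omega}=(c_\eta-o(1))(1+\eta)^{-5/2}\Psi(\vartheta),
\]
and letting $\eta\to0$ finishes the proof.

We use the following comparison with the scalar channel. Let $z_j=\sqrt\vartheta\,\beta_j+\sqrt{1-\vartheta}\,Z_j$. If a covariance matrix $\Xi$ satisfies
\begin{equation}\label{eq:garble}
\Xi\succeq\frac{1-\vartheta}\vartheta X_TX_T^\top,
\end{equation}
then $X_T\beta_T+\N(0,\Xi)$ is a randomized function of $z_T$. Indeed, given $\beta_T$, it has the law of $\vartheta^{-1/2}X_Tz_T+\N(0,\Xi-\frac{1-\vartheta}\vartheta X_TX_T^\top)$.

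\paragraph{Case (a)}
Use the priors $g_i*\N(0,\upsilon^2)$ with $\upsilon=1/\log p$. They belong to $\cG_M$ for large $p$. Their distance differs from $W_1(g_0,g_1)$ by at most $2\upsilon=o(1/\omega)$. Under them, $y$ has the law of $X\beta+\N(0,\Xi)$ with $\beta\sim g_i^{\otimes p}$ and
\[
\Xi=\sigma^2I+\upsilon^2XX^\top\succeq\Omega/\Gamma .
\]
By \cite[Corollary 1.5]{MSS15}, vectors $v_j$ with $\sum_jv_jv_j^\top=I$ and $\|v_j\|^2\le\delta$ can be partitioned into $b$ sets $T$, each with $\|\sum_{j\in T}v_jv_j^\top\|\le(b^{-1/2}+\sqrt\delta)^2$. The same holds if $\sum_jv_jv_j^\top\preceq I$, by adding short vectors.

Take $v_j=\Omega^{-1/2}x_j$ and $b=\lceil1/\delta\rceil$. Every block satisfies $X_TX_T^\top\preceq4\delta\Omega\preceq4\delta\Gamma\,\Xi$, which is \eqref{eq:garble}. Change the law of the coefficients from $g_i$ to $\gamma$ one block at a time, conditioning on the other blocks. By data processing, the law of $y$ moves in total variation by at most
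\[
b\sqrt{(1+\chi_{f_i}(\vartheta))^p-1}\le p^{-\eta/2+o(1)}.
\]
The final law is the same for $i=0$ and $i=1$.

\paragraph{Case (b)}
Use $g_0$ and $g_1$ themselves, and write $f$ for $f_i$. All expectations below are under the reference prior $\beta\sim\N(0,I_p)$. The likelihood ratio of $y$ is
\[
\E\Big[\prod_j(1+f(\beta_j))\,\Big|\,y\Big]=1+\sum_{m=1}^p\E[\Phi_{m,[p]}\mid y],\qquad
\Phi_{m,T}=\sum_{S\subset T,\ |S|=m}\ \prod_{j\in S}f(\beta_j).
\]
Suppose that $\|R_{TT}\|\le\vartheta'<1$. Then $X_TX_T^\top\preceq\vartheta'\Omega\preceq\vartheta'(\sigma^2I+XX^\top)$. Thus \eqref{eq:garble} holds at level $\vartheta'$ for $\Xi=\sigma^2I+X_{T^c}X_{T^c}^\top$, which is the covariance of $y$ given $\beta_T$. Let $z_T$ be the scalar channel outputs at that level. Since $f$ is centered, the conditional expectations given $z_T$ of different products in $\Phi_{m,T}$ are orthogonal. Hence
\begin{equation}\label{eq:level}
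\|\E[\Phi_{m,T}\mid y]\|_2^2\le\|\E[\Phi_{m,T}\mid z_T]\|_2^2=\binom{|T|}m\chi_f(\vartheta')^m .
\end{equation}

Let $s=\lfloor p/\log^2p\rfloor$. For $m\le s$, the average of $\Phi_{m,T}$ over all sets $T$ of size $s$ equals $\binom sm\binom pm^{-1}\Phi_{m,[p]}$. The triangle inequality and \eqref{eq:level} with $\vartheta'=\vartheta$ give
\[
\|\E[\Phi_{m,[p]}\mid y]\|_2^2\le\binom pm^2\binom sm^{-1}\chi_f(\vartheta)^m\le\Big(\frac{e^2p^2}s\chi_f(\vartheta)\Big)^m\le(Cp^{-\eta}\log^2p)^m .
\]

For $m>s$, choose a fixed $a\in(0,1)$ such that $\|R\|\le\vartheta^a$ for large $p$. H\"older's inequality in the Hermite series gives $\chi_f(\vartheta^a)\le\chi_f(\vartheta)^a\chi_f(1)^{1-a}\le Cp^{-a}$. Apply \eqref{eq:level} with $T=[p]$ and $\vartheta'=\vartheta^a$, and use $\binom pm\le(ep/s)^m$. This gives
\[
\|\E[\Phi_{m,[p]}\mid y]\|_2^2\le(Cp^{-a}\log^2p)^m.
\]
Summing the norms over $m\ge1$ shows that the likelihood ratio tends to one in $L^2$, for both $i=0$ and $i=1$. \qed

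\subsection{Proof of Theorem \ref{thm:main}}
(a) We have $r\le\|R\|\le1-c$ and
\[
pr\ge\frac{\Tr H}{\|X\|^2+\varsigma^2}\ge\frac{cA_2}{\|X\|^4}\ge cp\rho^2.
\]
So $r$ is admissible. Applying \eqref{eq:iso} with $|T|\le2$ shows that $R_{jj}=(1+o(1))r$ uniformly in $j$, and that $|R_{ji}|\le C\sqrt{\log p/p}$ for $i\ne j$. Put $\vartheta=\min_jR_{jj}$ and $w_j=\sqrt\vartheta\,\Omega^{-1}x_j/R_{jj}$. Then
\[
B_{ji}=\frac{\sqrt\vartheta R_{ji}}{R_{jj}},\qquad V_{ji}=\frac{\vartheta R_{ji}}{R_{jj}R_{ii}}.
\]
Thus \eqref{eq:decor} holds with $D=C\sqrt{\log p/\vartheta}$. Theorem \ref{thm:upper}(b) gives the upper bound, since $\Psi(\vartheta)\sim\Psi(r)$.

For the lower bound, we may pass to a subsequence along which $r$ converges. If the limit is positive, \eqref{eq:iso} lets us apply Theorem \ref{thm:lower}(b) with $\vartheta=r+C/\sqrt{\log p}$. If it is zero, apply Theorem \ref{thm:lower}(a) with $\delta=2r$. Then $\Gamma\asymp1$ and $\vartheta\asymp r$. In both cases $\Psi(\vartheta)\sim\Psi(r)$.

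(b) By Lemma \ref{lem:random}, Theorem \ref{thm:upper}(b) applies at level $c\rho$. Theorem \ref{thm:lower}(a) applies with $\delta=1\wedge C\rho$ and $\Gamma\asymp1$, hence at an admissible level of order $\rho$. Now use \eqref{eq:Psi}.

(c) Theorem \ref{thm:upper}(a) applies with $K\sim1/\epsilon$. Theorem \ref{thm:lower}(a) applies with $\delta=\rho(\log p)^C$ and $1\le\Gamma\le\log^2p$, so that $\log(1/\vartheta)\sim\epsilon\log p$. Use \eqref{eq:Psi} again. \qed

\appendix
\section{Random designs: proof of Lemma \ref{lem:random}}
Scale $X$ and $\sigma$ together so that $\varsigma=1$. Then $\lambda_0^2\asymp1/(n+p)$ and $\lambda_0^2n\asymp\rho$. Let $W_0=X\Sigma^{-1}$. We use the standard operator norm bound for matrices with subgaussian rows, and Bernstein's inequality with a union bound \cite{Ver}. With probability tending to one, uniformly in $i$ and $j$,
\begin{gather*}
\|X\|\le C,\qquad\|X\one\|^2\ge cp\rho,\qquad \|x_j\|^2\asymp\rho,\qquad (W_0^\top W_0)_{jj}\le C\rho,\\
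|(W_0^\top X)_{ji}-\lambda_0^2n1_{\{i=j\}}|\le C\rho\sqrt{\log p/n}.
\end{gather*}
Then $\Tr H\asymp p\rho$. Consequently $\|X\|^2\ge\Tr H/(n\wedge p)\ge c$ and $A_2\ge(\Tr H)^2/p\ge cp\rho^2$. This verifies Assumption \ref{as:design} with $k_0=2$. Also $R_{jj}\le\|x_j\|^2\le C\rho$.

To construct a decorrelator, multiply column $j$ of $W_0$ by $\sqrt\vartheta/(W_0^\top X)_{jj}$. For $\vartheta\le\rho$, the result has $B_{jj}=\sqrt\vartheta$ and
\[
V_{jj}\le C\vartheta/\rho,\qquad |B_{ji}|\le C\sqrt{\log p/p}\quad(i\ne j),\qquad \|V\|\le C/\rho.
\]
So \eqref{eq:decor} holds for $\vartheta=c\rho$ with a small $c$.

Now let the entries be i.i.d. Condition \eqref{eq:iso} is trivial when $|T|\log p>p$, so let $s=|T|\le p/\log p$. Put $G_T=(I+X_{T^c}X_{T^c}^\top)^{-1}$. The Schur complement formula, applied to $I-R=(I+H)^{-1}$, gives
\[
I-R_{TT}=(I+X_T^\top G_TX_T)^{-1}.
\]
For a unit vector $v$, the vector $\bar X_Tv$ has independent subgaussian coordinates of variance one, and it is independent of $G_T$. By the Hanson--Wright inequality \cite{Ver}, with probability at least $1-2e^{-x}$,
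\[
|v^\top X_T^\top G_TX_Tv-\lambda_0^2\Tr G_T|\le C\lambda_0^2(\sqrt{nx}+x).
\]
Take $x=Cs\log p$, and take a union bound over a $1/4$-net of $9^s$ vectors, over $T$, and over $s$. The matrix $G_T-\Omega^{-1}$ has rank at most $s$ and norm at most one, so $|\Tr G_T-\Tr\Omega^{-1}|\le s$. With $t_0=\lambda_0^2\Tr\Omega^{-1}$, it follows that, with probability tending to one and simultaneously for all these $T$,
\[
\|X_T^\top G_TX_T-t_0I\|\le C\sqrt{s\log p/p}.
\]
The map $Y\mapsto(I+Y)^{-1}$ is $1$-Lipschitz on positive semidefinite matrices. Hence $\|R_{TT}-\frac{t_0}{1+t_0}I\|$ obeys the same bound. Averaging over singletons gives $|r-\frac{t_0}{1+t_0}|\le C\sqrt{\log p/p}$, and \eqref{eq:iso} follows. Finally, the identity $pr=n-\Tr\Omega^{-1}$ gives \eqref{eq:r} once the scaling is undone. \qed

\end{document}
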